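\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mc}[1]{\mathcal{#1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Occupancy Information Ratio:\\ Global Optimality from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the hidden quasiconcavity theorem of Suttle, Koppel, and Liu: every stationary point of the occupancy information ratio (OIR), the average cost of a policy divided by the shifted entropy of its state distribution, is a global minimizer. The proof consists of one convexity inequality along a segment of occupancy measures, followed by the definition of the derivative. It uses no concave reformulation, no chain rule, and no Jacobian of the occupancy map. It also needs fewer assumptions than the original and covers constrained stationary points on the boundary of the parameter set. We then derive from the same inequality an $\mc{O}(1/t)$ rate for projected gradient descent. Finally, we show with a two-state example that the originally stated rate needs a restriction on the stepsize.
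\end{abstract}

\section{Introduction}

Policy search in reinforcement learning is non-convex in the policy parameters, yet it often has no suboptimal stationary points. Zhang et al.\ \cite[Thm.~4.2]{zhang2020} proved this for concave utilities of the occupancy measure, when the map from parameters to occupancy measures has a convex image, a Lipschitz inverse, and a Lipschitz Jacobian. Suttle, Koppel, and Liu \cite{suttle} introduced a fractional objective, the \emph{occupancy information ratio} (OIR), and established the same conclusion for it \cite[Thm.~5.3]{suttle}.\footnote{All statements and numbering quoted from \cite{suttle} refer to its arXiv version.} This \emph{hidden quasiconcavity} theorem is the central result of their paper, since it turns convergence to stationarity into convergence to global optimality. Their proof passes to the reciprocal of the OIR and makes it concave by a perspective transform. It then verifies three regularity properties of the new coordinates and transfers stationarity to those coordinates by a second-order estimate.

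The shortest treatment we know of for general parameterizations is that of Fatkhullin, He, and Hu \cite[Prop.~1]{fatkhullin2024}, which is extended to functional constraints in \cite[Prop.~1]{fatkhullin2025}. It also transfers stationarity to a convex problem, by quoting a subdifferential chain rule \cite[Thm.~10.49]{rockafellar} and a theorem on invertibility of the Jacobian. Since it concerns hidden \emph{convex} objectives, a reformulation is needed before it applies to the OIR. Another short argument, due to Barakat et al.\ \cite[Thm.~1]{barakat}, treats concave utilities in the discounted setting. It relies on the gradient domination lemma of \cite{agarwal} and is specific to the direct tabular parameterization.

\textbf{Main Contributions.} (1) We prove \cite[Thm.~5.3]{suttle} from concavity of entropy and the definition of the derivative (Theorem~\ref{thm:main}). Our statement drops the Lipschitz Jacobian assumption and allows constrained stationary points. (2) We deduce an $\mc{O}(1/t)$ rate for projected gradient descent from the same inequality (Theorem~\ref{thm:rate}). (3) We show that the rate in \cite[Thm.~5.5]{suttle} can fail as stated, so that the restrictions in our version cannot simply be omitted (Example~\ref{ex:counter}). The stochastic approximation analysis of the actor-critic scheme in \cite[\S5.3]{suttle} is a separate matter, which we do not revisit.

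The simplification comes from never transferring stationarity to another problem. We compare values of the OIR along one curve in parameter space, and we differentiate neither the curve nor the occupancy map. The ingredients are known. The curve is the preimage of a line segment, a device used in the \emph{rate} analyses of \cite{zhang2020,suttle,fatkhullin2024}. Replacing a ratio by its numerator minus a multiple of its denominator is the parametric method of Jagannathan \cite{jagannathan} and Dinkelbach \cite{dinkelbach}, and is closely related to the classical pseudoconvexity of such ratios \cite{mangasarian}. Deducing global optimality from convexity along arcs is also classical; see \cite{avriel}. Our observation is that these devices, applied directly to occupancy measures, give the whole theorem.

\section{Problem Formulation}

We first recall the setting of \cite{suttle} and then record the two properties of the objective that we use. All norms are Euclidean and logarithms are natural.

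\subsection{Markov Decision Processes}
Let $(\mc{S},\mc{A},p,c)$ be an average-cost Markov decision process (MDP) with finitely many states and actions, transition kernel $p$, and costs $c(s,a)>0$. Let $\{\pi_\theta\}_{\theta\in\Theta}$ be a family of policies indexed by a convex set $\Theta\subset\mathbb{R}^n$. Each $\pi_\theta$ is assumed to have a limiting state distribution $d_\theta$ that does not depend on the initial state. Its state-action occupancy measure $\lambda(\theta)$ has entries $\lambda(\theta)_{sa}=d_\theta(s)\pi_\theta(a|s)$. The average cost and the state entropy are
\[
J(\theta)=c^\top\lambda(\theta),\qquad H(d_\theta)=-\sum_s d_\theta(s)\log d_\theta(s).
\]

\subsection{Occupancy Information Ratio}
Fix a constant $\kappa$ such that $I(\theta):=\kappa+H(d_\theta)$ is positive on $\Theta$. The OIR minimization problem is
\begin{equation}\label{eq:oir}
\min_{\theta\in\Theta}\ \rho(\theta)=\frac{J(\theta)}{I(\theta)}.
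\end{equation}
The numerator $J$ is positive and linear in $\lambda(\theta)$. The denominator satisfies $0<I\le\kappa+\log|\mc{S}|$ and is concave in $\lambda(\theta)$, because entropy is concave and $d_\theta(s)=\sum_a\lambda(\theta)_{sa}$.

\section{Theoretical Results}

In \S\ref{sec:main} we prove that stationary points of \eqref{eq:oir} are global minimizers. In \S\ref{sec:rate} we reuse the inequality from that proof to obtain a convergence rate.

\subsection{Stationarity Implies Global Optimality}\label{sec:main}

We work with the following conditions.

\begin{assumption}\label{as:smooth}
$\Theta$ is compact, each $\pi_\theta(a|s)$ is continuously differentiable in $\theta$, and each $\pi_\theta$ induces an ergodic chain on $\mc{S}$.
\end{assumption}

\begin{assumption}\label{as:inverse}
The map $\lambda$ is injective, its image $\lambda(\Theta)$ is convex, and its inverse $h:\lambda(\Theta)\to\Theta$ is Lipschitz.
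\end{assumption}

Theorem~5.3 of \cite{suttle} makes these two assumptions, and also requires $\lambda(\Theta)$ to be compact and $\nabla\lambda$ to be Lipschitz. It asserts that any $x\in\Theta$ with $\nabla\rho(x)=0$ solves \eqref{eq:oir}.

In this subsection, Assumption~\ref{as:smooth} serves only to ensure that $\rho$ is differentiable, which is standard. Indeed, if $P_\theta$ is the state transition matrix, ergodicity makes $d_\theta$ the unique solution of $d^\top(\mathrm{Id}-P_\theta+\mathbf{1}\mathbf{1}^\top)=\mathbf{1}^\top$ and makes its entries positive. By Cramer's rule, $d_\theta$ and hence $\rho$ are continuously differentiable. The following result therefore contains \cite[Thm.~5.3]{suttle}.

The idea is that mixing in a fraction $\beta$ of a better occupancy measure lowers the OIR by an amount of order $\beta$, while moving the parameter by only $O(\beta)$. This cannot happen at a stationary point.

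\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:inverse} hold. Suppose $\rho$ is differentiable at $x\in\Theta$ and
\begin{equation}\label{eq:stationary}
\langle\nabla\rho(x),\theta-x\rangle\ge0\quad\text{for all }\theta\in\Theta,
\end{equation}
as is the case when $\nabla\rho(x)=0$. Then $x$ is globally optimal for \eqref{eq:oir}.
\end{theorem}

\begin{proof}
Fix $y\in\Theta$. For $\beta\in[0,1]$, convexity of $\lambda(\Theta)$ lets us define
\[
x_\beta=h\big((1-\beta)\lambda(x)+\beta\lambda(y)\big).
\]
Since $\rho(x)>0$, the function $J-\rho(x)I=I\cdot[\rho-\rho(x)]$ is convex in the occupancy measure. It vanishes at $x$, so
\begin{equation}\label{eq:key}
I(x_\beta)\,[\rho(x_\beta)-\rho(x)]\ \le\ \beta\,I(y)\,[\rho(y)-\rho(x)].
\end{equation}
Since $h$ is Lipschitz, $\norm{x_\beta-x}=O(\beta)$. Differentiability at $x$ and \eqref{eq:stationary} thus give
\[
\rho(x_\beta)-\rho(x)=\langle\nabla\rho(x),x_\beta-x\rangle+o(\beta)\ \ge\ o(\beta).
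\]
As $I$ is positive and bounded, dividing \eqref{eq:key} by $\beta$ and letting $\beta\downarrow0$ yields $\rho(y)\ge\rho(x)$.
\end{proof}

Condition \eqref{eq:stationary} is the relevant one for projected methods. It characterizes the fixed points of a projected gradient step, and a minimizer on the boundary of $\Theta$ need not have zero gradient.

\begin{remark}
The argument also covers the reward formulation of \cite[\S2.2]{suttle}, in which $J\ge0$ and $\kappa<-\max_\theta H(d_\theta)$. There $I<0$ and $\rho\le0$, so $|I|\cdot[\rho-\rho(x)]=-J-|\rho(x)|\,I$ is convex in the occupancy measure. The proof then applies with $|I|$ in place of $I$.
\end{remark}

\subsection{Non-Asymptotic Convergence Rate}\label{sec:rate}

We next consider projected gradient descent with exact gradients,
\begin{equation}\label{eq:pgd}
\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\eta\nabla\rho(\theta_t)\big),\qquad\theta_0\in\Theta,
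\end{equation}
under the smoothness condition of \cite[Assumption~5.4]{suttle}.

\begin{assumption}\label{as:lipschitz}
$\nabla\rho$ is Lipschitz on $\Theta$, with least Lipschitz constant $L>0$.
\end{assumption}

To allow a direct comparison, we express the rate in the constants of \cite{suttle}. Put $z(\theta)=(\lambda(\theta),1)/J(\theta)$. Let $D$ be the diameter of $z(\Theta)$, and let $\ell$ be the least constant such that $\norm{\theta-\theta'}\le\ell\norm{z(\theta)-z(\theta')}$ on $\Theta$. This constant is finite: the inverse of $z$ is $(u,\tau)\mapsto h(u/\tau)$, and $u/\tau$ has bounded derivatives on the convex set $\{\norm{u}\le\tau,\ \tau\ge1/\max c\}$, which contains $z(\Theta)$.

Inequality \eqref{eq:key} was derived without using stationarity, so it holds for all $x,y\in\Theta$. We insert it into the descent argument of \cite[Thm.~4.4]{zhang2020}, and solve the resulting recursion by the induction familiar from the Frank--Wolfe method \cite{jaggi}.

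\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:smooth}, \ref{as:inverse}, and \ref{as:lipschitz} hold, let $\theta^*$ solve \eqref{eq:oir}, and let $0<\eta\le1/L$. Then the iterates \eqref{eq:pgd} satisfy
\begin{equation}\label{eq:rate}
\rho(\theta_t)-\rho(\theta^*)\le\frac{4\ell^2D^2}{\eta\,(t+1)}
\end{equation}
for all $t\ge1$. If $\nabla\rho(\theta^*)=0$, the bound also holds for $t=0$.
\end{theorem}

\begin{proof}
Write $\Delta_t=\rho(\theta_t)-\rho(\theta^*)$ and $C=\ell^2D^2/\eta$, and define $x_\beta$ as before with $x=\theta_t$ and $y=\theta^*$. Fix $\alpha\in[0,1]$. Since $J(x_\beta)=(1-\beta)J(x)+\beta J(y)$, there is a $\beta\in[0,1]$ with $\beta J(y)/J(x_\beta)=\alpha$. For this $\beta$,
\[
z(x_\beta)=(1-\alpha)z(x)+\alpha z(y),\qquad
\frac{\beta I(y)}{I(x_\beta)}=\alpha\,\frac{\rho(x_\beta)}{\rho(y)}\ge\alpha,
\]
where the inequality holds because $y$ is a minimizer. The first relation gives $\norm{x_\beta-x}\le\alpha\ell D$. The second, together with \eqref{eq:key}, gives $\rho(x_\beta)\le\rho(x)-\alpha\Delta_t$.

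The point $\theta_{t+1}$ minimizes $U(\theta)=\rho(x)+\langle\nabla\rho(x),\theta-x\rangle+\norm{\theta-x}^2/(2\eta)$ over $\Theta$. Hence
\[
\rho(\theta_{t+1})\overset{(a)}{\le}U(\theta_{t+1})\le U(x_\beta)\overset{(b)}{\le}\rho(x_\beta)+\frac1\eta\norm{x_\beta-x}^2,
\]
where (a) and (b) hold because $\rho$ differs from its linearization at $x$ by at most $\frac L2\norm{\theta-x}^2$ and $L\le1/\eta$. Combining these estimates,
\[
\Delta_{t+1}\le(1-\alpha)\Delta_t+\alpha^2C.
\]
Take $\alpha=2/(t+2)$. For $t=0$ this gives $\Delta_1\le C$, so \eqref{eq:rate} holds at $t=1$. If it holds at $t$, then
\[
\Delta_{t+1}\le\frac{4C}{t+2}\left(\frac{t}{t+1}+\frac1{t+2}\right)\le\frac{4C}{t+2}.
\]
Finally, if $\nabla\rho(\theta^*)=0$, then $\Delta_0\le\frac L2\norm{\theta_0-\theta^*}^2\le C/2$.
\end{proof}

To compare with \cite[Thm.~5.5]{suttle}, let $m=\min_\Theta\rho$, $M=\max_\Theta\rho$, $L_1=L\max\{1,M^2\}$, and $K=m^2L_1$. That theorem takes $\eta=1/K$ and asserts, for all $t\ge0$, that
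\begin{equation}\label{eq:old}
\rho(\theta_t)-\rho(\theta^*)\le\frac{4M^2L_1\ell^2D^2}{t+1}.
\end{equation}
When $K\ge L$, Theorem~\ref{thm:rate} gives \eqref{eq:old} for $t\ge1$, with $M^2$ improved to $m^2$. The next example shows that \eqref{eq:old} can fail if either restriction, $K\ge L$ or $t\ge1$, is removed.

\begin{example}\label{ex:counter}
Let $\mc{S}=\mc{A}=\{1,2\}$. From either state, action $a$ leads to state $a$ with probability $3/4$ and to the other state with probability $1/4$. Take $c\equiv\varepsilon$, $\kappa=0$, and $\Theta=[-\frac1{10},\frac1{10}]$. Let $\pi_\theta(\cdot|s)$ be the normalized $s$th row of the positive matrix
\[
\Lambda_\theta=\begin{bmatrix}\frac14+2\theta&\frac14-\theta\\[3pt]\frac14&\frac14-\theta\end{bmatrix}.
\]
The row sums are $\frac12\pm\theta$ and the column sums are $\frac12\pm2\theta$. Since $\frac34(\frac12+2\theta)+\frac14(\frac12-2\theta)=\frac12+\theta$, we have $d_\theta=(\frac12+\theta,\frac12-\theta)$ and $\lambda(\theta)=\Lambda_\theta$. Thus $\lambda$ is affine and injective, and $\rho(\theta)=\varepsilon/H(d_\theta)$ is smooth and even, with $\rho'>0$ on $(0,\frac1{10}]$. All hypotheses of \cite[Thm.~5.5]{suttle} hold, and $\theta^*=0$.

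The quantities $m$, $M$, $L$, and $\rho'(\frac1{10})$ are proportional to $\varepsilon$. For small $\varepsilon$, the constant $K=m^2L$ is therefore proportional to $\varepsilon^3$, and $\rho'(\frac1{10})/K\ge\frac15$. Starting from $\theta_0=\frac1{10}$ with $\eta=1/K$, the iterates then alternate between $\frac1{10}$ and $-\frac1{10}$. The optimality gap is a positive constant, so \eqref{eq:old} fails for large $t$.

For the case $t=0$, take instead $\varepsilon=1$, $\Theta=[\frac1{10}-\delta,\frac1{10}]$, and $\theta_0=\frac1{10}$. Now $m>1$, so $K\ge L$. Since $z$ is affine, $\ell D=\delta$, and the right side of \eqref{eq:old} is $O(\delta^2)$ as $\delta\downarrow0$. The initial gap is $\rho'(\frac1{10})\delta+o(\delta)$, so \eqref{eq:old} fails at $t=0$ for small $\delta$.
\end{example}

\section{Conclusion}

We have derived the global optimality of stationary points of the OIR from the single inequality \eqref{eq:key}, and used the same inequality to obtain a corrected convergence rate for projected gradient descent. Entropy enters the proof of Theorem~\ref{thm:main} only through its concavity and boundedness. The proof therefore applies unchanged to any nonnegative convex function of the occupancy measure divided by a positive, bounded, concave one. A natural next step is to combine \eqref{eq:key} with the stochastic analysis of \cite{fatkhullin2024} to obtain finite-sample guarantees when the gradient and the state distribution must both be estimated.

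\begin{thebibliography}{99}

\bibitem{agarwal}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, \emph{On the theory of policy gradient methods: Optimality, approximation, and distribution shift}, J. Mach. Learn. Res., 22 (2021); arXiv:1908.00261.

\bibitem{avriel}
M.~Avriel and I.~Zang, \emph{Generalized arcwise-connected functions and characterizations of local-global minimum properties}, J. Optim. Theory Appl., 32 (1980), pp.~407--425.

\bibitem{barakat}
A.~Barakat, S.~Chakraborty, P.~Yu, P.~Tokekar, and A.~S. Bedi, \emph{On the global optimality of policy gradient methods in general utility reinforcement learning}, in Advances in Neural Information Processing Systems, 2025; arXiv:2410.04108.

\bibitem{dinkelbach}
W.~Dinkelbach, \emph{On nonlinear fractional programming}, Management Sci., 13 (1967), pp.~492--498.

\bibitem{fatkhullin2024}
I.~Fatkhullin, N.~He, and Y.~Hu, \emph{Stochastic optimization under hidden convexity}, arXiv:2401.00108.

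\bibitem{fatkhullin2025}
I.~Fatkhullin, N.~He, G.~Lan, and F.~Wolf, \emph{Global solutions to non-convex functional constrained problems with hidden convexity}, arXiv:2511.10626.

\bibitem{jagannathan}
R.~Jagannathan, \emph{On some properties of programming problems in parametric form pertaining to fractional programming}, Management Sci., 12 (1966), pp.~609--615.

\bibitem{jaggi}
M.~Jaggi, \emph{Revisiting Frank--Wolfe: Projection-free sparse convex optimization}, in International Conference on Machine Learning, 2013.

\bibitem{mangasarian}
O.~L. Mangasarian, \emph{Nonlinear Programming}, McGraw-Hill, 1969.

\bibitem{rockafellar}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{suttle}
W.~A. Suttle, A.~Koppel, and J.~Liu, \emph{Occupancy information ratio: Infinite-horizon, information-directed, parameterized policy search}, SIAM J. Control Optim., 62 (2024), pp.~3145--3171; arXiv:2201.08832.

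\bibitem{zhang2020}
J.~Zhang, A.~Koppel, A.~S. Bedi, C.~Szepesv\'ari, and M.~Wang, \emph{Variational policy gradient method for reinforcement learning with general utilities}, in Advances in Neural Information Processing Systems, 2020; arXiv:2007.02151.

\end{thebibliography}

\end{document}
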